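# Paying for Observations in Hindsight: Instance-Optimal Small-loss Bounds for Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best small-loss bound for adversarial bandits with a fixed feedback graph, as a function of the graph and the total losses of all $K$ arms. The bound, $R^\star$, comes from a covering program in which using an arm as an observer costs its final gap to the best arm. One polynomial-time algorithm, given only the graph and the horizon $T$, has regret $\tilde O(R^\star)$ on every loss sequence when the graph is undirected, and $\tilde O(R^\star+K)$ when it is directed. Self-loops may be present or absent. We prove a matching local minimax lower bound for every observable graph and every vector of total losses.

For strongly observable graphs, $R^\star$ is at most the recent bound $\tilde O(\sqrt{\alpha L_\star}+\alpha)$ and can be polynomially smaller. For weakly observable graphs, it replaces the loss of a dominating set fixed in advance by the gap of the best dominating set in hindsight. In particular, regret of order $\sqrt T$ is attained whenever some weakly dominating set finishes within $\sqrt T$ of the best arm, however badly it did along the way.

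**Keywords:** feedback graphs, small-loss bounds, instance optimality, online set cover.

## 1 Introduction

In a bandit problem with graph feedback (Mannor and Shamir, 2011), playing an arm reveals the losses of its out-neighbors in a known graph. Over long horizons, the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$ for strongly observable graphs and $\tilde\Theta(d^{1/3}T^{2/3})$ for weakly observable ones (Alon et al., 2015). Here $\alpha$ is the independence number and $d$ is the weak domination number.

Small-loss bounds replace $T$ by a measure of the losses that actually occur, usually the total loss $L_\star$ of the best arm. Lykouris et al. (2018) proved the first such bounds for graphs. Lee, Luo and Zhang (2020) covered all strongly observable graphs using the clique partition number, and Zhang et al. (2026) recently obtained $\tilde O(\sqrt{\alpha L_\star}+\alpha)$.

For weakly observable graphs, Lee et al. ruled out the usual bounds in terms of $L_\star$. They proved $\tilde O(L_{\mathcal D}^{2/3})$ instead, where $L_{\mathcal D}$ is the average loss of a weakly dominating set $\mathcal D$ chosen before the game.

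These results leave a basic question open. *Given the graph and the total loss of every arm, how small can the regret be?* It is not clear in advance that one answer exists, because adapting to one loss profile could force larger regret on another. We show that one answer does exist. Table 1 compares it with earlier bounds.

| Graph | Earlier small-loss bound | This paper |
|---|---|---|
| Any observable graph | no characterization | $R^\star$ (plus at most $K$ if directed), with a matching lower bound |
| Strongly observable | $\sqrt{\alpha L_\star}+\alpha$ | $R^\star\le\sqrt{\alpha L_\star}+\alpha$ |
| Star with self-loops, center has gap $\Delta$ | $\sqrt{KL_\star}+K$ | $\min\{\sqrt{KL_\star}+K,\ \sqrt{L_\star}+(L_\star\Delta)^{1/3}+\sqrt\Delta\}$ |
| Weakly observable | $L_{\mathcal D}^{2/3}$, with $\mathcal D$ fixed in advance | $\sqrt{L_\star}+(L_\star\Delta_{\mathcal D})^{1/3}+\sqrt{\Delta_{\mathcal D}}$, with the best $\mathcal D$ in hindsight |

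*Table 1. Logarithmic factors are omitted, as are graph parameters in the last row. $\Delta_{\mathcal D}$ is the sum of the final gaps of the arms in $\mathcal D$.*

Our contributions are the following.

- (Section 3.1) We define $R^\star$ and show that it is the smallest regret bound satisfying a mild regularity condition. This holds up to logarithmic factors and, for directed graphs, an additive term of at most $K$.
- (Section 3.2) We derive explicit bounds that improve on earlier ones for both classes of graphs.
- (Section 4) We attain the bound with no tuning. The algorithm prices each arm by how far it has fallen behind, and buys observations at these prices. It also bets on the recovery of each arm that has fallen behind. As a result, either the prices are justified by the final gaps or the regret is negative.

**Related work.** Kocák and Carpentier (2023) characterize worst-case regret at every horizon for graphs with all self-loops. They maximize over sets of near-optimal arms and distinguish observers inside and outside the set. Our program extends theirs to arbitrary gaps, small losses and missing self-loops.

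Covering programs weighted by gaps are standard for stochastic losses (Buccapatnam et al., 2014; Marinov et al., 2022). Our lower bound combines fractional packings (Chen et al., 2021) with Bernoulli losses of small mean (Gerchinovitz and Lattimore, 2016).

The algorithm uses online set cover (Alon et al., 2009), Prod updates (Cesa-Bianchi et al., 2007) and sleeping experts (Freund et al., 1997). Auer and Chiang (2016) and Zhang (2026) use negative regret to pay for adaptation. Lykouris et al. (2018) and Zhang et al. (2026) reduce the probability of poorly observed arms. Our rule for doing so is concave, which lets us optimize through it.

## 2 Problem Setup and Notations

There are $K\ge2$ arms and $T\ge2$ rounds. An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. The learner knows a directed graph $G$ on $[K]$, whose edges we write as $j\to i$. In round $t$ it plays $i_t$, suffers $\ell_{t,i_t}$, and sees $\ell_{t,i}$ whenever $i_t\to i$.

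Let $L_j=\sum_t\ell_{t,j}$, let $i^\star$ minimize $L_j$, and set $L_\star=L_{i^\star}$. The *gap* of arm $j$ is $\Delta_j=L_j-L_\star$. The regret is $\mathrm{Reg}=\mathbb E\sum_t\ell_{t,i_t}-L_\star$.

**Observability.** We assume that $G$ is observable, meaning that every arm has an in-neighbor. An arm is strongly observable if it observes itself or is observed by all other arms, and weakly observable otherwise. The graph is strongly observable if all its arms are, and weakly observable otherwise. A *weakly dominating set* observes every weakly observable arm. The graph is undirected if $j\to i$ implies $i\to j$.

**The covering program.** For $I\subseteq[K]$ and $R>0$, define
$$
\mathrm{cov}(I)=\min\Big\{\sum_j y_j\big(R+\Delta_j\mathbb 1\{j\notin I\}\big):\ y\ge0,\ \sum_{j\to i}y_j\ge1\ \ \forall i\in I\Big\},
$$
$$
\Gamma(R,\Delta)=\max_{|I|\ge2}\mathrm{cov}(I),\qquad \Psi(R)=\frac{(L+R)\,\Gamma(R,\Delta)}{R^3}.
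$$
The function $\Gamma$ is continuous and nondecreasing. It satisfies $\Gamma\ge R$ and $\Gamma(aR,\Delta)\le a\Gamma(R,\Delta)$ for $a\ge1$. Hence
$$
\Psi(aR)\le\Psi(R)/a\qquad(a\ge1).\tag{1}
$$
We define $R^\star(L,\Delta)$ as the unique solution of $\Psi(R)=1$. It is nondecreasing in $(L,\Delta)$ and is at least $\max\{1,\sqrt L\}$.

To interpret this, suppose the arms in $I$ are within $R$ of the best. Separating them requires observing each with probability about $(L+R)/R^2$ per round. Doing so costs $\mathrm{cov}(I)(L+R)/R^2$, and $R^\star$ is the scale at which the worst such cost equals $R$.

**The ordered program.** A second program controls the additive term. A *ranking* is a vector $\tau\in\mathbb R^K$ whose maximum is attained at least twice. Let $\Gamma^\circ(R,\Delta)$ be the maximum over rankings of
$$
\min\Big\{\sum_j\big(Ry_j+(R+\Delta_j)y'_j\big):\ y,y'\ge0,\ \sum_{j\to i,\ \tau_j\ge\tau_i}y_j+\sum_{j\to i}y_j'\ge1\ \ \forall i\in[K]\Big\}.
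$$
The function $\Gamma^\circ(R,\Delta)/R^2$ also satisfies (1). Let $R^\circ(\Delta)$ be the point where it equals $1$.

**Other notations.** $\tilde O$ hides powers of $\ln(KT)$. Fix a sufficiently large universal constant $C_0$. Let $\Lambda$ be the least positive integer with $\Lambda\ge C_0\ln(KT\Lambda)$, and put $\iota=\ln(KT\Lambda)$. Thus $\Lambda$ is of order $\ln(KT)$.

Inside lemmas and proofs, the constants in $O(\cdot)$ do not depend on $C_0$. A quantity $O(\iota/\Lambda)$ can therefore be made smaller than any fixed constant.

## 3 The Optimal Small-loss Bound

### 3.1 Upper and Lower Bounds

**Theorem 1.** *For every observable graph and every loss sequence, the algorithm of Section 4 satisfies*
$$
\mathrm{Reg}=O\Big(\ln^{18}(KT)\,\big(R^\star(L_\star,\Delta)+\min\{K,R^\circ(\Delta)\}\big)\Big).
$$
*If $G$ is undirected, then $R^\circ\le8R^\star$, so $\mathrm{Reg}=\tilde O(R^\star(L_\star,\Delta))$.*

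For directed graphs, the additive term is absorbed whenever $R^\star\ge K$, and in particular whenever $L_\star\ge K^2$.

A lower bound must allow some perturbation of the totals, since a learner who knows them exactly can play $i^\star$. A perturbation of size $R^\star$ suffices.

**Theorem 2.** *Fix an observable graph, $L\in[0,T]$ and $\Delta\in[0,T]^K$. Let $R=\min\{R^\star(L,\Delta),T\}$. Let $\mathcal N$ be the set of loss sequences in which the best arm has loss at most $L+R$ and each arm $j$ has gap at most $\Delta_j+R$. Every algorithm, even one that knows $(L,\Delta)$, has regret at least $R/(8\Lambda)$ on some sequence in $\mathcal N$. On every sequence in $\mathcal N$, the value of $R^\star$ is at most $4R^\star(L,\Delta)$.*

So on an undirected graph, one algorithm is minimax optimal up to logarithms on all these classes at once.

The same conclusion can be stated pointwise. Call a positive nondecreasing function $F(L,\Delta)$ *regular* if, for some constants $C\ge1$ and $\nu\in(0,1]$,
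$$
F(L+r,\Delta+r\mathbf 1)\le C\,F(L,\Delta)^{\nu}\,r^{1-\nu}\qquad\text{for all } r\ge F(L,\Delta).
$$
This says that the bound grows sublinearly as losses are added. Examples include $\sqrt{\alpha L}+\alpha$ and $d^{1/3}L_{\mathcal D}^{2/3}+d$.

**Corollary 3.** *$R^\star$ is regular with $C=4$ and $\nu=1/3$. If $F$ is regular and some algorithm has $\mathrm{Reg}\le F(L_\star,\Delta)$ on every sequence, then $F\ge\min\{R^\star,T\}/(8C\Lambda)^{1/\nu}$ throughout $[0,T]^{K+1}$.*

Lee et al. (2020) also give bounds that favor a best arm with a self-loop and accept worst-case regret above $T^{2/3}$ in exchange. Those bounds are not regular, and they are incomparable with ours.

### 3.2 Explicit Bounds

For a weakly dominating set $\mathcal D$, let $\Delta_{\mathcal D}=\sum_{j\in\mathcal D}\Delta_j$. Consider the subgraph on the arms that have self-loops and are not observed by $\mathcal D$. Let $\alpha_{\mathcal D}$ be its independence number. Let $\mathrm{mas}_{\mathcal D}$ be the size of its largest induced acyclic subgraph, ignoring loops. These two numbers agree for undirected graphs, and both are at most the clique partition number.

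**Corollary 4.** *Simultaneously for all weakly dominating sets $\mathcal D$, with $k=\alpha_{\mathcal D}+|\mathcal D|+1$,*
$$
\mathrm{Reg}=\tilde O\Big(\sqrt{kL_\star}+(L_\star\Delta_{\mathcal D})^{1/3}+\sqrt{\Delta_{\mathcal D}}+k+\mathrm{mas}_{\mathcal D}\Big).
$$
*The same expression without $\mathrm{mas}_{\mathcal D}$ bounds $R^\star$.*

For strongly observable graphs, taking $\mathcal D=\emptyset$ gives the leading term of Zhang et al. (2026). On directed graphs their additive term $\alpha$ can be smaller than ours.

For weakly observable graphs, the corollary improves $L_{\mathcal D}^{2/3}$ to $\sqrt{L_{\mathcal D}}$ when $L_\star=0$, and to $\sqrt{L_\star}$ when $\Delta_{\mathcal D}\le\sqrt{L_\star}$. It also explains the $\sqrt{L_\star}$ rate that Lee et al. found for complete bipartite graphs whose best arm has a self-loop. That arm is a weakly dominating set with gap zero.

Theorem 1 can be much stronger than Corollary 4. Take a complete multipartite graph with $N$ parts of size $N$. Add one hub per part, adjacent to that part and to all other hubs, and add all self-loops. Suppose the hubs have gap zero and the other arms have very large gaps. Any $I$ is covered by a hub and at most two of its own members, so $R^\star=O(\sqrt{L_\star}+1)$. Corollary 4 and the earlier small-loss bounds give at best $\sqrt{NL_\star}$.

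## 4 A Parameter-free Algorithm

The algorithm runs in epochs. Each epoch has a regret budget $B$ and starts from scratch. It ends in *success* when it has earned a profit much larger than $B$. It ends in *failure* when it cannot afford the observations it needs.

We start with $B=\Lambda^7$, keep $B$ after a success, and double it after a failure. If $B>T$, a final epoch plays a fixed arm.

### 4.1 Pricing the Arms

An epoch keeps a set $\mathcal C$ of *contenders* and a reference distribution $p_t$ on $\mathcal C$. Write $m_t=\langle p_t,\ell_t\rangle$. The *surplus* $S_j$ estimates the sum of $\ell_{t,j}-m_t$ over the epoch so far.

The *price* $c_j$ starts at $R=\Lambda^2B$ and doubles whenever $S_j$ reaches it. At the first such doubling, $j$ stops being a contender. A *period* of $j$ is a maximal stretch during which its price is constant. Playing $j$ throughout a period, with a probability that increases up to $x_j$, costs about $c_jx_j$ relative to the reference.

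A price records the highest surplus so far, whereas $R^\star$ involves final gaps. To connect the two, each non-contender has a *wealth* $w_j$ that is bet on its recovery. If its surplus drops by a constant fraction of its price below its value at the start of the period, this wealth becomes large and the epoch succeeds.

If only one contender remains, it receives the lowest price of the other arms. It then needs to be observed only at that coarser scale. This is why singletons can be excluded from $\Gamma$.

Throughout, $u$ denotes an arm that remains a contender for the whole epoch. Its price is always the smallest, and at least one other arm always shares it.

### 4.2 Buying Observations

The algorithm buys exploration probabilities $x\in\mathbb R_+^K$. A purchase expires when the arm's price changes.

An arm that is hardly observed could incur a large loss without our noticing, so we restrict its use. Put $\varepsilon=1/(KT)$ and $n=\lceil\log_2(KT)\rceil+1$. Starting from $q^{(0)}=0$, define
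$$
q_j^{(s+1)}=\min\Big\{x_j,\ \varepsilon+2\sum_{k\to j}q_k^{(s)}\Big\},\qquad q(x)=q^{(n)},\qquad W_i(x)=\sum_{j\to i}q_j(x).
$$
The iterates are nondecreasing, so $q_j\le\min\{x_j,\varepsilon+2W_j\}$.

Each $W_i$ is nonnegative, nondecreasing and concave. Choosing an active branch of every minimum gives a supergradient $g_i\ge0$ at $x$. For every $y\ge0$,
$$
\langle g_i,x\rangle\le W_i(x),\qquad \langle g_i,y\rangle\ge W_i(y)-W_i(x).\tag{2}
$$
Induction along a walk, using $2^{n-1}\varepsilon\ge1$, gives the following for $\rho\le1$:
$$
j_n\to\dots\to j_1\to i\ \text{ and }\ y_{j_1},\dots,y_{j_n}\ge\rho\quad\Longrightarrow\quad W_i(y)\ge\rho.\tag{3}
$$

Each period has a weight $\phi_j$ that grows when $j$ is poorly observed, and purchases respond in proportion to these weights. Let $\Phi$ be the sum of the latest weights of all periods opened in the epoch, including finished ones.

The restriction above limits unnoticed losses to $\tilde O(1)$ per arm. When $B<K\Lambda^{10}$, even this is too expensive. We call such an epoch *guarded*, and use a second vector $x'$ to keep every arm observed at a minimum rate.

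---

**Algorithm 1: One epoch with budget $B$**

**Define:** $R=\Lambda^2B$, $\eta=\Lambda^5/R$ and $\theta_j=\Lambda^9/c_j$. Opening a period of $j$ sets $\phi_j=1/(K\Lambda)$ and $x_j=1/(Kc_j)$. It also sets $x'_j=x_j$ if the epoch is guarded, and $x'_j=0$ otherwise.

**Initialize:** $\mathcal C=[K]$, $c_j=R$, $S_j=w_j=0$, $\pi_j=1/K$. Open a period of every arm.

**In each round:**

1. If the epoch is guarded, repeat the following while some $i$ has $\sum_{j\to i}x'_j<\theta_i$. Let $\delta=\min_{j\to i}c_j$, and multiply $x'_j$ by $1+\delta/c_j$ for all $j\to i$. The increase in $\sum_jc_jx_j'$ is the cost of this step. Return *failure* once the total cost of these steps in the epoch exceeds $B$.

2. Compute $q,W,g$ at $x$. Arm $j$ is *awake* if the epoch is guarded or $W_j\ge\theta_j$, and *asleep* otherwise. The round is *dark* if no contender is awake.

3. In a dark round, let $p$ be uniform on $\mathcal C$, play from $p$, and set $\hat\ell=\mathbf 1$.

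   Otherwise, let $p\propto\pi$ on the awake contenders. Set $z_j=x_j+x_j'+\Lambda w_j/c_j$ for awake arms and $z_j=q_j$ for the others. Play from $z+(1-\|z\|_1)p$. With $P_j$ the probability of observing $j$, set
   $$\hat\ell_j=\ell_{t,j}\mathbb 1\{i_t\to j\}/\max\{P_j,\theta_j\}.$$

4. Let $\hat m=\langle p,\hat\ell\rangle$ and $r_j=\hat\ell_j-\hat m$, and add $r_j$ to $S_j$ for every $j$. For awake arms, multiply $w_j$ by $1-\Lambda r_j/c_j$. If $|\mathcal C|\ge2$, multiply $\pi_j$ by $(1-\eta\hat\ell_j)/(1-\eta\hat m)$ for awake contenders.

5. Compute
$$
v_i=\frac{\theta_i}{W_i+\theta_i}\cdot\frac{\hat\ell_i/\Lambda+\Lambda^3\hat m}{c_i},\qquad
\beta_j=\frac B{c_j}\sum_i\frac{\phi_iv_i\,g_{ij}}{W_i+\theta_i}.
$$
Then multiply each $\phi_i$ by $1+v_i$ and each $x_j$ by $1+\beta_j$.

6. For each $j$ with $S_j\ge c_j$, double $c_j$, remove $j$ from $\mathcal C$ if present, and add $1/K$ to $w_j$. If every contender qualifies, exempt one. If $\mathcal C=\{u\}$, set $c_u=\min_{j\ne u}c_j$. Open a period of each arm whose price changed.

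7. If $\sum_jw_j\ge\Lambda B$, return *success*. Otherwise, if $\Phi>1$, return *failure*.

---

### 4.3 Regret Bound

The analysis rests on three lemmas, proved in Appendices B and C. The first compares the learner with the reference distribution.

**Lemma 5.** *For a universal constant $C$,*
$$
\mathbb E\sum_t\ell_{t,i_t}\le1+\mathbb E\Big[\sum_tm_t+\sum_{\text{epochs}}\big(CB-\Lambda B\,\mathbb 1\{\text{success}\}\big)\Big].
$$

The second shows that prices reflect true losses. For a given epoch, let $Z_j$ be the sum of $\ell_{t,j}-m_t$ over its rounds. Write $c_{t,j}$ for the price in force during round $t$, and $M_t$ for the sum of $\hat m$ in the epoch up to round $t$.

**Lemma 6.** *With probability at least $1-1/T$, every run of Algorithm 1 satisfies:*

*(i) $Z_j\ge-CB$ for all $j$, where $C$ is a universal constant;*

*(ii) every price assigned to an arm $j\ne u$ is at most $\max\{2R,16Z_j\}$;*

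*(iii) $M_t\le L_\star+c_{t,u}$ for all $t$.*

The third shows that a failure certifies a hard instance.

**Lemma 7.** *Suppose an epoch fails, satisfies (iii), and assigns only prices at most $16(\Delta_j+R)$ to each arm $j\ne u$. If it fails in Step 7, then $R\le\Lambda^{20}R^\star(L_\star,\Delta)$. If it fails in Step 1, then $R\le\Lambda^{13}R^\circ(\Delta)$.*

**Proof of Theorem 1.** In a final epoch with $B>T$, let $p_t$ be the point mass on the arm played. Then (i) holds trivially there. Use the same $C$ in Lemmas 5 and 6.

Let $\bar B$ be the last budget and $Q$ the sum of the budgets of successful epochs. The other epochs have distinct budgets, so all budgets sum to at most $Q+2\bar B$. Put $\bar Z_j=L_j-\sum_tm_t$, which is the sum of $Z_j$ over all epochs. Lemma 5 gives $\mathrm{Reg}\le1+\mathbb EY$, where
$$
Y=-\bar Z_{i^\star}+C(Q+2\bar B)-\Lambda Q.
$$
We always have $Y\le T+2C\bar B=O(T+\Lambda^7)$. The event excluded in Lemma 6 therefore contributes $O(\Lambda^7)$.

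Now assume the conclusions of Lemma 6, and assume $Y>0$. By (i),
$$
Y\le4C\bar B-(\Lambda-2C)Q .
$$
Thus $Y\le4C\bar B$ and $Q\le\bar B$. The definition of $Y$ then gives $\bar Z_{i^\star}\le3C\bar B$. Applying (i) to all other epochs, any single epoch satisfies
$$
Z_j\le\bar Z_j+3C\bar B=\Delta_j+\bar Z_{i^\star}+3C\bar B\le\Delta_j+6C\bar B.
$$

If $\bar B>\Lambda^7$, an epoch with budget $B=\bar B/2$ failed. In that epoch $6C\bar B\le R$, so (ii) supplies the price hypothesis of Lemma 7. A failure in Step 1 also requires $B<K\Lambda^{10}$. Hence
$$
\bar B\le2\max\big\{\Lambda^7,\ \Lambda^{18}R^\star,\ \min\{\Lambda^{10}K,\Lambda^{11}R^\circ\}\big\},
$$
which proves the regret bound. The claim about undirected graphs is proved in Appendix A.1. ∎

## Conclusions and Open Problems

The total losses of the arms determine a best regular regret bound, and it can be attained without knowing anything about the losses. Exploration is charged at the final gaps of the arms that provide it.

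Two gaps remain. For directed graphs, we do not know whether the additive term $\min\{K,R^\circ\}$ can always be removed. The logarithmic factor in Theorem 1 is also large, and we have not tried to optimize it.

## Appendix A Proofs for Section 3

By linear programming duality, $\mathrm{cov}(I)$ is the largest total mass of a vector $\zeta\ge0$ supported on $I$ such that
$$
\sum_{i:\,j\to i}\zeta_i\le R+\Delta_j\mathbb 1\{j\notin I\}\qquad\text{for all }j.\tag{4}
$$

### A.1 Undirected Graphs

We show that $\Gamma^\circ\le8\Gamma$. This gives $\Psi(R^\circ)\ge1/8$, and then $R^\circ\le8R^\star$ by (1).

Fix a ranking and an optimal dual solution $\zeta$ of the ordered program. Write $a_j=\sum_{i:j\to i}\zeta_i$. Dual feasibility means that
$$
a_j\le R+\Delta_j,\qquad \sum_{i:\,j\to i,\ \tau_i\le\tau_j}\zeta_i\le R .
$$
Since the edges are symmetric,
$$
\sum_j\zeta_ja_j\le2\sum_{j\to i,\ \tau_i\le\tau_j}\zeta_j\zeta_i\le2R\|\zeta\|_1 .
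$$
So $I=\{j:a_j\le4R\}$ carries at least half the mass of $\zeta$.

If $|I|\ge2$, the restriction of $\zeta/4$ to $I$ satisfies (4), and $\Gamma\ge\|\zeta\|_1/8$.

If $I=\{i\}$, choose $i'\ne i$ of maximum rank. The vector that keeps only the coordinate $\zeta_i$ satisfies (4) for the set $\{i,i'\}$, because both members have rank at least $\tau_i$. Hence $\Gamma\ge\|\zeta\|_1/2$. ∎

### A.2 Proof of Theorem 2

If $R<\Lambda$, give loss $0$ in round one to the learner's least likely arm and loss $1$ to the others. Make all later losses zero. Since $R\ge1$, this sequence is in $\mathcal N$, and its regret is at least $1/2$. We may therefore assume $R\ge\Lambda$.

Note that $\Psi(R)\ge1$ and $L+R\le2R^2$. Take $I$ and $\zeta$ satisfying (4), with $|I|\ge2$ and $\|\zeta\|_1=\Gamma(R,\Delta)$. Put
$$
\Delta'_j=\Delta_j\mathbb 1\{j\notin I\},\qquad \mu=\frac{2(L+R)}{\Lambda T},\qquad \epsilon=\frac R{\Lambda T}\le\frac\mu2 .
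$$
Under $\mathbb P_0$, losses are independent Bernoulli variables, and arm $j$ has mean $\mu+\Delta'_j/(4T)$. For $i\in I$, let $\mathbb P_{i,\pm}$ change the mean of arm $i$ to $\mu\pm\epsilon$. All these means are at most $1/2$.

*One of these laws forces expected regret at least $R/(4\Lambda)$.* Let $N_j$ count the plays of $j$, and let $O_i=\sum_{j\to i}N_j$. The expected regret under $\mathbb P_0$ is at least $\sum_j\Delta_j'\mathbb E_0N_j/(4T)$. We may thus assume $\sum_j\Delta'_j\mathbb E_0N_j\le TR$.

By (4), $\sum_i\zeta_i\mathbb E_0O_i\le2TR$. Some $i\in I$ therefore satisfies
$$
\mathbb E_0O_i\le\frac{2TR}{\Gamma(R,\Delta)}\le\frac{2T(L+R)}{R^2}.
$$
The KL divergence from $\mathbb P_0$ to either $\mathbb P_{i,\pm}$, on the learner's history, is at most $(4\epsilon^2/\mu)\mathbb E_0O_i\le4/\Lambda$. By Pinsker's inequality, both total variation distances are at most $1/4$.

The expected regret is at least $\epsilon\,\mathbb E_{i,-}[T-N_i]$ under $\mathbb P_{i,-}$. Since $|I|\ge2$, it is at least $\epsilon\,\mathbb E_{i,+}N_i$ under $\mathbb P_{i,+}$. These two quantities sum to at least $\epsilon T/2$, which proves the claim.

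*The sequence is in $\mathcal N$ with high probability.* Under any of these laws, Bernstein's inequality shows that, with probability at least $1-1/(8T)$, each arm's total loss differs from its mean by at most
$$
O\Big(\sqrt{\iota(\mu T+\Delta_j')}+\iota\Big)\le\frac{\Delta'_j}4+\frac R4 .
$$
Here we used $\mu T\le4R^2/\Lambda$ and $R\ge\Lambda$. The total loss of arm $j$ then lies in $[\mu T-R/2,\ \mu T+\Delta_j'/2+R/2]$. Its gap is thus at most $\Delta_j+R$, and every arm in $I$ has total loss at most $L+R$.

Sequences outside $\mathcal N$ contribute at most $1/8\le R/(8\Lambda)$ to the expected regret. Some sequence in $\mathcal N$ must therefore have regret at least $R/(8\Lambda)$.

The last assertion of the theorem follows from (5) below, with $r=R^\star(L,\Delta)$. ∎

### A.3 Proofs of Corollaries 3 and 4

**Corollary 3.** Write $R^\star=R^\star(L,\Delta)$. Let $r\ge R^\star$ and $\rho=4(R^\star r^2)^{1/3}\le4r$. By (1),
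$$
(L+r+\rho)\,\Gamma(\rho,\Delta+r\mathbf 1)\le(L+5r)\,\Gamma(5r,\Delta)\le25r^2R^\star\le\rho^3 .
$$
It follows that
$$
R^\star(L+r,\Delta+r\mathbf 1)\le4(R^\star)^{1/3}r^{2/3}.\tag{5}
$$

For the second claim, let $R=\min\{R^\star,T\}$. We may assume $F(L,\Delta)\le R$. Theorem 2 and regularity give
$$
R/(8\Lambda)\le F(L+R,\Delta+R\mathbf 1)\le CF(L,\Delta)^\nu R^{1-\nu},
$$
and rearranging finishes the proof. ∎

**Corollary 4.** We cover a set $I$ with $|I|\ge2$ in three parts.

- The set $\mathcal D$ costs at most $|\mathcal D|R+\Delta_{\mathcal D}$.
- Any two members of $I$ observe all strongly observable arms without self-loops.
- The remaining arms of $I$ have self-loops. By Turán's theorem, any nonempty subset $U$ of them contains an arm observing at least $|U|/(2\alpha_{\mathcal D})$ members of $U$. Greedy selection thus covers them with $O(\alpha_{\mathcal D}\ln K)$ members of $I$.

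So $\Gamma(R,\Delta)\le O(k\ln K)R+\Delta_{\mathcal D}$. Substituting into $\Psi(R^\star)=1$ gives the bound on $R^\star$.

For the ordered program, use $\mathcal D$ and two arms of maximum rank. Scan the remaining uncovered arms in decreasing rank, selecting an arm if no earlier selection observes it. The selected arms induce an acyclic subgraph. Therefore
$$
\Gamma^\circ(R,\Delta)\le(|\mathcal D|+2+\mathrm{mas}_{\mathcal D})R+\Delta_{\mathcal D},
$$
which gives $R^\circ=O(k+\mathrm{mas}_{\mathcal D}+\sqrt{\Delta_{\mathcal D}})$. Now apply Theorem 1. ∎

## Appendix B Proofs of Lemmas 5 and 6

We begin with two lemmas that hold on every run.

**Lemma 8.** *In every epoch:*

*(a) $\Phi\le2$, and at most $2K\Lambda$ periods are opened.*

*(b) The sum over all periods of the latest value of $c_jx_j$ is at most $3B$. The corresponding sum for $x'$ is at most $4B$.*

*(c) In a period of arm $j$ with price $c$,*
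$$
\sum_t\hat\ell_{t,j}^2\le c^2\Lambda^{-7},\qquad\sum_{t:\,j\text{ asleep}}\hat m_t\le c\Lambda^{-2}.
$$

**Proof.** Since $B\ge\Lambda^7$, we have $\theta_j\le1$. In every round, including dark ones,
$$
\hat\ell_j\le c_j\Lambda^{-9},\qquad\hat m\le c_u\Lambda^{-9},\qquad v_j\le2\Lambda^{-6}.\tag{6}
$$
A round starts with $\Phi\le1$ and ends with $\Phi\le1+2\Lambda^{-6}+1/\Lambda$. Each period contributes at least $1/(K\Lambda)$ to $\Phi$. This proves (a).

Opening periods contributes at most $2\Lambda\le B$ to either sum in (b). By (2), Step 5 adds
$$
\sum_jc_jx_j\beta_j\le B\sum_i\phi_iv_i
$$
to the first sum. The right side is $B$ times the increase of $\Phi$ in that step, so these additions total at most $2B$.

The second sum is at most $2B$ before any multiplication in Step 1, and a multiplication at most doubles it. The multiplications thus add at most $3B$ in total. This proves (b).

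Only non-contenders have positive wealth, and their prices are at least $2R$. Hence $\|z\|_1\le7B/R+1/2\le1$, so Step 3 is well defined. Also $W_j\le\|x\|_1\le1$.

In a round that is not dark, $z\ge q$ gives $P_j\ge W_j$. So $\hat\ell_j\le2/(W_j+\theta_j)$, and this inequality also holds in dark rounds. It follows that $\hat\ell_j^2\le2c^2\Lambda^{-8}v_j$. If $j$ is asleep, then also $\hat m\le2c\Lambda^{-3}v_j$.

Finally, $\phi_j\le2$ implies $\sum_tv_{t,j}\le2\ln(2K\Lambda)\le\Lambda/2$ over the period. This proves (c). ∎

Each multiplication in Step 1 doubles some coordinate. By (a) and (b), there are $O(K\Lambda\iota)$ of them per epoch, so the algorithm runs in polynomial time.

**Lemma 9.** *Fix a round $t$ in a period of arm $j$ with price $c$. Within that period and up to round $t$, let $A$ be the sum of $r_j$ over rounds in which $j$ is awake. Let $H$ be the sum of $\hat\ell_j$ over the other rounds. Then, after round $t$,*
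$$
|A|\le3c,\qquad H\le4c,\qquad-3B\le S_j\le2c .
$$
*If $j$ is not a contender during the period, then $S_j\ge c/4$. Moreover, summing from the start of the epoch,*
$$
\sum_{s\le t}\hat m_s^2=O(c_{t,u}^2\Lambda^{-5}).\tag{7}
$$

**Proof.** By (6) and Step 6, each round starts with $S_j<c_j$. Thus $S_j\le2c$ after the round. By Lemma 8(c), the change of $S_j$ within the period is at least
$$
A+H-c\Lambda^{-2}.\tag{8}
$$

There are three kinds of period. A first period starts with $S_j=0$. A period of a non-contender starts with $S_j\ge c/2$. In a later period of $u$, it is the only contender, so $r_u=0$. In all three cases the change of $S_j$ is at most $2c$, and therefore $A+H\le3c$. It remains to bound $A$ from below and to prove (7).

*First periods.* Step 4 preserves $\sum_i\pi_i=1$, so $\pi_j$ grows by a factor of at most $K$. For $0\le a\le1/2$ we have $-a-a^2\le\ln(1-a)\le-a-a^2/2$. With Lemma 8(c), this yields
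$$
A\ge\frac\eta2\sum_{j\text{ awake}}\hat m_s^2-\frac{\ln K}\eta-\eta\sum_s\hat\ell_{s,j}^2\ \ge\ \frac\eta2\sum_{j\text{ awake}}\hat m_s^2-2B .
$$
Hence $A\ge-2B$, and (8) gives $S_j\ge-3B$.

Take $j=u$ and use $A\le3R$. The rounds in which $u$ is awake contribute $O(R/\eta)=O(R^2\Lambda^{-5})$ to (7). By (6) and Lemma 8(c), the other rounds contribute at most $R^2\Lambda^{-11}$.

*Later periods of $u$.* Here $A=0$ and $S_u$ is constant. Since $\hat m=\hat\ell_u$, a period with price $c$ contributes at most $c^2\Lambda^{-7}$ to (7). Summing over the doubling prices proves (7).

*Periods of non-contenders.* The wealth starts at no less than $1/K$ and never exceeds $2\Lambda B$. Use $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$, together with $r_j^2\le\hat\ell_j^2+\hat m^2$. Lemma 8(c) and (7) then give
$$
A\ge-\frac c\Lambda\ln(2K\Lambda B)-\frac\Lambda c\,O(c^2\Lambda^{-5})\ge-\frac c8,
$$
where we used $B\le T$. By (8), $S_j\ge c/2-c/8-c\Lambda^{-2}\ge c/4$.

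In every case $A\ge-c$, so $|A|\le3c$ and $H\le4c$. ∎

Write $\mathbb E_t$ for expectation conditional on the past.

**Proof of Lemma 5.** Consider a round that is not dark. The learner's conditional expected loss is $m_t+\sum_jz_j(\ell_{t,j}-m_t)$.

An awake arm has $P_j\ge\theta_j$, so its estimate is unbiased. Consequently $\mathbb E_t\hat m=m_t$, and $\mathbb E_tr_j=\ell_{t,j}-m_t$ for awake $j$.

An arm that is asleep has $\mathbb E_t\hat\ell_j\ge\ell_{t,j}W_j/\theta_j$. Therefore
$$
z_j(\ell_{t,j}-m_t)\le(\varepsilon+2W_j)\ell_{t,j}\le\varepsilon+2\theta_j\mathbb E_t\hat\ell_j .
$$
The conditional expected loss is thus at most $m_t+1/T+\mathbb E_tX_t$, where
$$
X_t=\sum_{j\text{ awake}}(x_j+x'_j)r_j+\sum_{j\text{ awake}}\frac{\Lambda w_j}{c_j}r_j+\sum_{j\text{ asleep}}2\theta_j\hat\ell_j .
$$
This also holds in a dark round, where the expected loss is $m_t$ and $X_t\ge0$.

We sum the three parts of $X_t$ over an epoch.

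- Within a period, $x_j+x_j'$ is nondecreasing and $|A|\le3c$ at all times. Summation by parts bounds that period's contribution to the first part by $6c$ times the last value of $x_j+x'_j$. Lemma 8(b) bounds the total by $42B$.
- The second part equals the total deposited in Step 6 minus the final wealth. This is at most $2\Lambda-\Lambda B\,\mathbb 1\{\text{success}\}$.
- The third part is zero in a guarded epoch. Otherwise, $H\le4c$ bounds it by $8\Lambda^9$ per period, for a total of at most $16K\Lambda^{10}\le16B$.

Adding these bounds proves the lemma. ∎

**Proof of Lemma 6.** For $|a|\le1/2$ we have $e^{a-a^2}\le1+a$. Let $\xi_s$ be adapted, with $0\le\lambda\xi_s\le1/2$. Then
$$
\exp\Big(\pm\lambda\sum_s(\xi_s-\mathbb E_s\xi_s)-\lambda^2\sum_s\xi_s^2\Big)
$$
is a supermartingale for either sign. By Ville's inequality, for either fixed sign and with probability at least $1-e^{-\Lambda}$, all partial sums satisfy
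$$
\pm\sum_s(\xi_s-\mathbb E_s\xi_s)\le\lambda\sum_s\xi_s^2+\Lambda/\lambda .
$$

Apply this with the plus sign to $\hat\ell_j$ on each period of $j$. Apply it with the minus sign to $\hat m$ on each maximal stretch of an epoch in which the minimum price is constant. In both cases take $\lambda=\Lambda^3/c$, where $c$ is the relevant price. This price is known when the stretch begins, and (6) gives $\lambda\xi_s\le1/2$.

A union bound over starting rounds costs $(K+1)Te^{-\Lambda}\le1/T$. By Lemma 8(c) and (7), every right-hand side is $O(c\Lambda^{-2})$.

We always have $\mathbb E_s\hat m_s\ge m_s$ and $\mathbb E_s\hat\ell_{s,j}\le\ell_{s,j}+\mathbb 1\{s\text{ is dark}\}$. In a dark round, $u$ is asleep and $\hat m=1$. Lemma 8(c) therefore allows at most $2c_{t,u}\Lambda^{-2}$ dark rounds up to round $t$. Summing over the doubling prices gives
$$
\sum_{s\le t}(\hat\ell_{s,j}-\ell_{s,j})\le O(c_{t,j}\Lambda^{-2}),\qquad\sum_{s\le t}(m_s-\hat m_s)\le O(c_{t,u}\Lambda^{-2}).\tag{9}
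$$

Thus the sum of $\ell_{s,j}-m_s$ up to round $t$ is at least $S_j-O(c_{t,j}\Lambda^{-2})$. By Lemma 9, this is at least $c_{t,j}/8$ for a non-contender, and at least $-O(B)$ during a first period. After the first period of $u$, we have $m_s=\ell_{s,u}$, so the sum for $u$ no longer changes. This proves (i). It also proves (ii), since a price can double only once after the last round played.

For (iii), write $M_t=\sum_{s\le t}\hat\ell_{s,i^\star}-S_{i^\star}$, and apply (9) and Lemma 9. If $i^\star$ is not a contender in round $t$, this gives $M_t\le L_\star$. Otherwise $c_{t,i^\star}=c_{t,u}$, and
$$
M_t\le L_\star+O(c_{t,u}\Lambda^{-2})+3B\le L_\star+c_{t,u}.\qquad∎
$$

## Appendix C Proof of Lemma 7

The argument is deterministic. Number the rounds of the epoch from $1$, including the unplayed round if the failure occurs in Step 1. Write $\Gamma=\Gamma(R,\Delta)$, and evaluate $\Psi$ at $L=L_\star$.

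By hypothesis, all prices lie between $R$ and $16(T+R)$, so only $O(\iota)$ different prices occur. For a price $c$, let $\tau_j^c$ be the last round in which $c_{t,j}\le c$. The maximum of $\tau^c$ is attained by $u$ and by at least one other arm $u'$.

A *plan* assigns a weight $y_e\ge0$ to each period $e$. Its cost is $\sum_ec_ey_e$, where $c_e$ is the price of the period. Let $y_{t,j}$ be the weight of the period of $j$ containing round $t$.

We build plans from two kinds of purchase.

- Adding $\rho$ to all periods of $j$ with price at most $c$ costs at most $2c\rho$. The purchase lasts through round $\tau_j^c$.
- For $j\ne u$, adding $\rho$ to all periods of $j$ costs at most $32(\Delta_j+R)\rho$. The purchase lasts through the epoch.

### C.1 Failure in Step 1

For each price $c$, solve the ordered program for the ranking $\tau^c$. Since $u$ has maximum rank, we may assume $y'_u=0$. Scale the solution by $\Lambda^9/c$. Use the first kind of purchase for its unprimed variables and the second kind for its primed variables.

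Adding over all prices gives a plan of cost $O(\iota\Lambda^9\Gamma^\circ(R,\Delta)/R)$. In every round it satisfies $\sum_{j\to i}y_{t,j}\ge\theta_i$ for every $i$.

Consider the potential $\sum_ec_ey_e\ln(Kc_ex'_e)$. Here $x'_e$ is the latest value of $x'$ in period $e$, and unopened periods contribute zero. The potential starts at zero. By Lemma 8(b), it never exceeds $O(\iota)$ times the cost of the plan.

A multi plication step for arm $i$ costs less than $\delta\theta_i$. It increases the potential by
$$
\sum_{j\to i}c_jy_{t,j}\ln(1+\delta/c_j)\ge\delta\theta_i/2 .
$$
Failure therefore implies $B\le O(\iota^2\Lambda^9\Gamma^\circ(R,\Delta)/R)$. Hence $\Gamma^\circ(R,\Delta)/R^2\ge\Lambda^{-13}$, which gives $R\le\Lambda^{13}R^\circ$.

### C.2 Failure in Step 7

Suppose that $R>\Lambda^{20}R^\star$, so that $\Psi(R)\le\Lambda^{-20}$. We construct a cheap plan and use it to show that $\Phi<1$, a contradiction. The plan observes each arm at a rate that decreases as its next price change approaches.

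**Covering a set by walks.** Greedy weighted set cover finds an integral cover of cost at most $1+\ln K$ times the fractional optimum (Chvátal, 1979).

Given $I_0$ with $|I_0|\ge2$, choose such a cover $U_s$ of $I_{s-1}$, using the costs in $\mathrm{cov}(I_{s-1})$. Set $I_s=I_{s-1}\cup U_s$, and repeat for $s=1,\dots,n$. Let $U=\bigcup_sU_s$.

An arm of $U\setminus I_0$ is charged its gap the first time it is selected. Therefore
$$
\sum_{j\in U}\big(R+\Delta_j\mathbb 1\{j\notin I_0\}\big)\le n(1+\ln K)\Gamma=O(\iota^2\Gamma).\tag{10}
$$
For each $i\in I_0$, fix a walk $j_n\to\dots\to j_1\to i$ with $j_s\in U_s$.

**The plan.** Fix a price $c$ and put
$$
\theta=\Lambda^9/c,\qquad b=c\Lambda^{-4},\qquad M=M_{\tau_u^c}\le L_\star+c .
$$
For integers $h\ge0$, define $k_h(t)=\lfloor M_{t-1}/(2^hb)\rfloor$.

For each $h$ and each $k\ge1$, consider the group $I=\{i:k_h(\tau_i^c)=k\}$. If it is nonempty, construct $U$ from $I_0=I\cup\{u,u'\}$. Buy weight $2^h\theta$ of every arm in $U$, using the first kind of purchase on $I_0$ and the second kind outside it. All these purchases are in force whenever $k_h(t)<k$.

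There are at most $M/(2^hb)$ groups for a given $h$. By (10), their total cost is
$$
O\Big(\frac M{2^hb}\cdot2^h\theta\cdot\frac cR\cdot\iota^2\Gamma\Big)=O\Big(\Lambda^{13}\iota^2\frac{(L_\star+R)\Gamma}{R^2}\Big).
$$
Only $O(\iota)$ values of $h$ have any groups. Adding over $h$ and $c$, the whole plan costs at most
$$
\Lambda^{17}R\,\Psi(R)\le B/\Lambda.\tag{11}
$$
In particular, all its weights are at most $1$.

**The plan observes each arm sufficiently.** Fix a period of arm $i$ with price $c$. For a round $t$ in it, let $h$ be the least index with $k_h(t)=k_h(\tau_i^c)$.

The rounds with a given $h$ form an interval $J_h$, and $O(\iota)$ of these intervals are nonempty. Since $\hat m_t\le b$ by (6), and $-3B\le S_i\le2c$ by Lemma 9,
$$
\sum_{t\in J_h}\hat m_t\le2^{h+1}b,\qquad\sum_{t\in J_h}\hat\ell_{t,i}\le2^{h+1}b+3c .
$$

Set $\rho_{t,i}=0$ on $J_0$, and $\rho_{t,i}=2^{h-1}\theta$ on $J_h$ for $h\ge1$. In the latter case $k_{h-1}(t)<k_{h-1}(\tau_i^c)$. The group of $i$ at index $h-1$ thus supplies one fixed walk into $i$ whose arms satisfy $y_{t,j}\ge\rho_{t,i}$ throughout $J_h$.

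Let $v^*_{t,i}$ be the expression for $v_{t,i}$ with $W_{t,i}$ replaced by $\rho_{t,i}$. On $J_h$ we have $\theta/(\rho_{t,i}+\theta)\le2^{1-h}$, so
$$
\sum_{t\in J_h}v^*_{t,i}\le2^{1-h}\,\frac{3+2^{h+2}}\Lambda=O(1/\Lambda).
$$
Over the whole period,
$$
\sum_tv^*_{t,i}=O(\iota/\Lambda).\tag{12}
$$

**The algorithm keeps up with the plan.** By Lemma 8(b), $x_j$ grows by a factor of at most $3KB$ within a period. Since $\min\{\beta,1\}\le2\ln(1+\beta)$, every period satisfies
$$
\sum_t\min\{\beta_{t,j},1\}=O(\iota).\tag{13}
$$

The final value of $\Phi$ is the sum of the initial weights plus $\sum_{t,i}\phi_{t,i}v_{t,i}$. There are $O(K\iota)$ periods, so the initial weights total $O(\iota/\Lambda)$. We split the pairs $(t,i)$ into three cases.

*Case 1: $\rho_{t,i}\le2(W_{t,i}+\theta_{t,i})$.* Then $v_{t,i}\le3v^*_{t,i}$. Bound $\phi_{t,i}$ by the final weight of its period. These final weights sum to at most $2$, so (12) bounds the total contribution by $O(\iota/\Lambda)$.

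*Case 2: Case 1 fails, and some arm $j$ on the walk for $(t,i)$ has $\beta_{t,j}>1$.* One period of $i$ uses $O(\iota)$ walks. Each walk has $O(\iota)$ arms, and each arm has $O(\iota)$ periods. By (13), this case occurs $O(\iota^4)$ times per period of $i$. By (6), the total contribution is $O(\iota^4\Lambda^{-6})$.

*Case 3: all remaining pairs.* Let $V$ be the set of arms $j_1,\dots,j_n$ on the walk for $(t,i)$. Apply (2) and (3) to the vector equal to $\rho_{t,i}$ on $V$ and zero elsewhere. Since $y_{t,j}\ge\rho_{t,i}$ on $V$,
$$
\sum_{j\in V}y_{t,j}\,g_{t,ij}\ge\rho_{t,i}-W_{t,i}\ge W_{t,i}+\theta_{t,i}.
$$
Every $j\in V$ has $\beta_{t,j}\le1$. Multiply by $\phi_{t,i}v_{t,i}/(W_{t,i}+\theta_{t,i})$ and sum over the pairs in this case. The definition of $\beta$, followed by (13) and (11), bounds their contribution by
$$
\frac1B\sum_t\sum_{j:\,\beta_{t,j}\le1}c_{t,j}\,y_{t,j}\,\beta_{t,j}\le\frac{O(\iota)}B\sum_ec_ey_e=O(\iota/\Lambda).
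$$

Together, these estimates give $\Phi=O(\iota/\Lambda)<1$, contradicting failure in Step 7. Hence $R\le\Lambda^{20}R^\star$. ∎
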